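\documentclass[12pt,reqno]{amsart}
\usepackage[hmargin=0.8in,height=9.3in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\tail}{\overline{\Pi}}
\newcommand{\eps}{\varepsilon}

\title[Canadization of Default Swap Games]{The First-Order Error in the Canadization of Default Swap Games Driven by L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Maturity randomization (Canadization) replaces a finite-maturity default swap game by $n$ perpetual games. We determine its error when the reference entity follows a L\'evy process of order $a\in(1,2]$, which may jump in both directions and need not have a Gaussian part. For positive fees, and under two mild conditions on the downward jumps, the error equals $c/n+o(1/n)$ at every initial state where neither party exercises. We identify $c$ and obtain an expansion of the same form for the equilibrium premium. One step of Richardson extrapolation therefore removes the leading error. The two exercise boundaries are not assumed to be smooth or monotone in time. The expansion also holds for nondegenerate games with smooth obstacles and a kinked terminal payoff, including the American put, provided the jumps have index below two. In an example of bounded variation the error is of order $n^{-1/2}$.
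\end{abstract}
\maketitle

{\noindent\small\textbf{Keywords:} optimal stopping games; maturity randomization; Richardson extrapolation; L\'evy processes; credit default swaps\\
\textbf{JEL Classification:} C63, C73, G13\\
\textbf{Mathematics Subject Classification (2020):} 60G40, 60G51, 91A15, 91G60, 65M15}

\section{Introduction}

A default swap game is a credit default swap (CDS) whose premium and notional amount can be changed once, for a fee, by either the protection buyer or the protection seller. Egami, Leung and Yamazaki \cite{ELY} introduced this contract, building on the one-player version in \cite{LY}. With default at the first passage time of a spectrally negative L\'evy process, they solved the \emph{perpetual} game in terms of the scale function. Traded swaps have a maturity, and the first problem left open in \cite{ELY} is to reach the finite-maturity game by \emph{Canadization}. In this method, due to Carr \cite{Carr}, the maturity $T$ is replaced by a sum of $n$ exponential times, each of which gives a perpetual problem.

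The method is practical because the results for a few values of $n$ can be extrapolated. Extrapolation presupposes an expansion
\begin{equation}\label{goal}
\text{randomized value}=\text{true value}+c/n+o(1/n).
\end{equation}
This paper proves \eqref{goal}, with a formula for $c$, for the value and the equilibrium premium of the default swap game started in its continuation region. The characteristic exponent of the L\'evy process must have order $a\in(1,2]$, and both fees must be positive. The downward jump measure must have no gaps, and its tail at the origin must be either of order $a$ or of a strictly smaller order. These conditions cover the usual jump diffusions, as well as stable and tempered stable processes of index above one. We also prove \eqref{goal} for a class of nondegenerate games without default that contains the American put in these models.

There are three difficulties. The value of a game is not convex in its data, so the one-sided bounds of optimal stopping are not available. The value is not twice differentiable in time across the exercise boundaries, and these boundaries are not known to be smooth or monotone. Finally, the payoff is discontinuous where the default barrier meets maturity.

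Our approach begins with an exact identity. It bounds the error on both sides by a linear functional of the randomized values, evaluated at two stopping times. An energy inequality controls this functional at an \emph{arbitrary} stopping time, so the shape of the boundaries does not enter. We then show that the time derivative of the value carries almost no energy near the exercise point, which makes the two bounds converge to the same limit. The Wiener--Hopf factorization is used to control exercise close to default and maturity.

Bouchard, El Karoui and Touzi \cite{BET} proved that Canadization converges for one-player problems, with a bound in terms of a modulus of continuity. For L\'evy models see \cite{KP,KvS}. Levendorski\u{\i} \cite{Lev} justified extrapolation for barrier options, where the problem is linear. The method is the backward Euler scheme for a variational inequality. For regular initial data, general theory gives the rate $n^{-1/2}$ in Banach spaces \cite{CL}, and the rate $1/n$ in Hilbert norms for subdifferential and angle-bounded operators \cite{Bai,Rul,NSV}. These results give no expansion, and their regularity hypothesis excludes the swap. For the binomial approximation of the Black--Scholes put, Lamberton \cite{Lam} obtained the rate $1/n$ up to a power of $\log n$. We know of no published expansion \eqref{goal} for a stopping game, or for early exercise in a model with jumps. Three of our tools are adapted from elsewhere: the residual of the linear interpolant \cite{NSV}, energy estimates for truncations \cite{BG}, and capacity-type inequalities \cite{Pie,KV}.

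Section \ref{sec2} formulates the game and its randomization. Section \ref{sec3} states the main results and the steps that lead to them. Section \ref{sec4} gives examples, and Section \ref{sec5} concludes. The proofs are collected in the Appendix.

\section{Game Formulation}\label{sec2}

Let $X$ be a L\'evy process with $\E e^{i\xi(X_t-X_0)}=e^{-t\psi(\xi)}$, Gaussian coefficient $\nu\geq0$, L\'evy measure $\Pi$ and generator $\mathcal L$. Under $\p^x$ it starts at $x$. Fix a rate $r>0$ and a maturity $T>0$, and put $L:=\mathcal L-r$ and $\tail(y):=\Pi(-\infty,-y]$. The letters $C,c,\varsigma$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{assumption}\label{order}
Throughout, $X$ has \emph{order} $a\in(1,2]$: for all large $|\xi|$,
\[c|\xi|^a\le\operatorname{Re}\psi(\xi)\le|\psi(\xi)|\le C|\xi|^a.\]
\end{assumption}
The order is $2$ exactly when $\nu>0$.

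Default occurs at $\zeta:=\inf\{s\ge0:X_s\le0\}$. The buyer and the seller choose stopping times $\tau$ and $\sigma$. The first exercise changes the premium and notional from $(p,\alpha)$ to $(\hat p,\hat\alpha)$, at a fee $\gamma_b$ for the buyer or $\gamma_s$ for the seller. With $\rho:=\sigma\wedge\tau\wedge\zeta\wedge T$, the buyer maximizes and the seller minimizes
\begin{multline}\label{cash}
\E^x\Big[-\int_0^\rho e^{-rs}p\diff s-\int_\rho^{\zeta\wedge T}e^{-rs}\hat p\diff s+e^{-r\zeta}1_{\{\zeta\le T\}}\big(\alpha1_{\{\rho=\zeta\}}+\hat\alpha1_{\{\rho<\zeta\}}\big)\\
+e^{-r\rho}1_{\{\rho<\zeta\wedge T\}}\big(\gamma_s1_{\{\sigma\le\tau\}}-\gamma_b1_{\{\tau\le\sigma\}}\big)\Big].
\end{multline}
By the symmetry in \cite[Proposition 2.2]{ELY} we consider only the step-down game. We take
\[\tilde p:=p-\hat p>0,\qquad\tilde\alpha:=\alpha-\hat\alpha>\gamma_s>0,\qquad\gamma_b>0.\]

\subsection{Reduction and Randomization}
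Let $D$ be $(0,\infty)$ or $\R$, with $\zeta:=\infty$ in the second case. For a horizon $t$ and $\rho=\sigma\wedge\tau\wedge\zeta\wedge t$, consider the payoff
\begin{equation}\label{J}
\E^x\Big[\int_0^\rho e^{-rs}f(X_s)\diff s+e^{-r\rho}1_{\{\rho<\zeta\}}\big(h1_{\{\rho=\tau<t\}}+g1_{\{\rho=\sigma<\tau\wedge t\}}+\varphi1_{\{\rho=t\}}\big)(X_\rho)\Big].
\end{equation}
We treat two classes of data.

\smallskip\noindent\textbf{Class (S), swaps.} Here $D=(0,\infty)$ and
\[f=(\tilde\alpha-\gamma_s)\tail-\tilde p-r\gamma_s,\qquad h=-\gamma_b-\gamma_s,\qquad g=0,\qquad\varphi=-\gamma_s.\]
As $y\downarrow0$, we require one of the following:
\[\text{(S1)}\ \ \tail(y)=O(y^{-\beta})\text{ for some }\beta\in(0,a);\qquad\qquad\text{(S2)}\ \ \liminf y^a\,\tail(y)>0.\]

\noindent\textbf{Class (O), options.} Here $D=\R$, $f$ is bounded and continuous, and $h<g$ belong to $C_b^2(\R)$. The function $\varphi$ is Lipschitz and lies between $h$ and $g$. It is $C^2$ with bounded second derivative outside a finite set $\mathcal K$ of kinks, at which $\varphi'$ jumps. If $a=2$, we require $\int_{|y|\le1}|y|^\beta\Pi({\rm d}y)<\infty$ for some $\beta\in(1,2)$. If $a<2$, we set $\beta:=a$.
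\smallskip

Let $\delta:=T/n$ and $t_k:=k\delta$. Let $N$ be an independent Poisson process of rate $1/\delta$, observed by both players, and let $\Gamma_k$ be its $k$th jump time. The \emph{$k$th randomized game} is \eqref{J} with $\Gamma_k$ in place of $t$. Define
\[P_t\phi(y):=\E^y[e^{-rt}\phi(X_t);t<\zeta],\qquad\dot P_t:=\partial_tP_t,\qquad Q:=\E P_{\Gamma_1},\]
so that $Q^k=\E P_{\Gamma_k}$. Value functions are extended by zero outside $D$.

\begin{proposition}\label{exist}
In both classes, the game \eqref{J} has a value $v(t,x)$ and the $k$th randomized game has a value $v_k(x)$. They are continuous and lie between $h$ and $g$. A saddle point is obtained when the buyer stops as soon as the value equals $h$, and the seller as soon as it equals $g$. With $v_0=\varphi$,
\begin{equation}\label{mult}
v_k=Q\big(v_{k-1}+\delta(f+\lambda_k)\big),\qquad v(t,\cdot)=P_t\varphi+\int_0^tP_{t-s}\big(f+\lambda(s,\cdot)\big)\diff s.
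\end{equation}
Each multiplier $\lambda_k,\lambda$ is bounded in modulus by $\bar f:=C(1+|f|)$. It is $\le0$ where the corresponding value exceeds $h$, and $\ge0$ where that value is below $g$.

Put $\hat v(t,\cdot):=v_k$ for $t\in(t_{k-1},t_k]$. Then $\hat v\to v$ locally uniformly on $(0,T]\times\R$, and up to $t=0$ in class (O). In class (S), $v(t,\cdot)$ and $v_k$ are nonincreasing.
\end{proposition}

Let $V_0(t,x)$ be the value of the vanilla CDS with terms $(\hat p,\hat\alpha)$ and maturity $t$.

\begin{proposition}[decomposition]\label{decomp}
In class (S), the game \eqref{cash} and its version with maturity $\Gamma_n$ have the values
\[V=V_0(T,x)+\gamma_s+v(T,x),\qquad V_n=\E V_0(\Gamma_n,x)+\gamma_s+v_n(x).\]
\end{proposition}

The payoff \eqref{J} credits the seller with exercising just before a continuous default. This is the strategy $\sigma_{0+}$ of \cite{ELY}, and it is why \eqref{J} has a saddle point even when \eqref{cash} does not.

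\subsection{Threshold Strategies}
In class (S), $v_k$ is the value of a perpetual game with discount rate $r+1/\delta$, solved by two thresholds $A_k<B_k$. Suppose $X$ is spectrally negative and $W$ is its $(r+1/\delta)$-scale function. By \cite[Theorems 8.1 and 8.7]{Kyp}, for $A_k<x<B_k<\infty$,
\[v_k(x)=h\frac{W(x-A_k)}{W(B_k-A_k)}+\int_{A_k}^{B_k}\Big[\frac{W(x-A_k)W(B_k-y)}{W(B_k-A_k)}-W(x-y)\Big]\Big(f+\frac{v_{k-1}}\delta\Big)(y)\diff y.\]
Each step is thus a two-threshold problem of the kind solved in \cite{ELY}.

\section{Error Analysis for the L\'evy Model}\label{sec3}

\subsection{Main Results}
Let $\mathcal C:=\{(t,y)\in(0,T]\times D:h(y)<v(t,y)<g(y)\}$ be the continuation region. The equilibrium play ends at
\[\rho^*:=\inf\{s\ge0:(T-s,X_s)\notin\mathcal C\}\le T\wedge\zeta,\qquad z^*:=(T-\rho^*,X_{\rho^*}).\]

\begin{theorem}\label{rate}
In classes (S) and (O), $|v_n(x)-v(T,x)|\le C(\log n)/n$ for $n\ge2$, locally uniformly in $x\in D$. If $(T,x)\in\mathcal C$, then $|v_n(x)-v(T,x)|\le C_x/n$.
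\end{theorem}

For the expansion we rule out indifference between stopping and waiting. Let $\mathcal S$ be the open set of points of $(0,T)\times D$ near which, for some $c>0$, either $v=h$ and $f+Lv\le-c$, or $v=g$ and $f+Lv\ge c$. We call the game \emph{strict at $x$} if, $\p^x$-a.s.:
\begin{enumerate}
\item[(i)] on $\{\rho^*<T\wedge\zeta\}$, the path $(T-s,X_s)$ visits $\mathcal S$ at times arbitrarily close to $\rho^*$;
\item[(ii)] on $\{\rho^*=T<\zeta\}$, the number $(f+L\varphi)(X_T)$ is positive if $\varphi(X_T)=h(X_T)$, and negative if $\varphi(X_T)=g(X_T)$.
\end{enumerate}
We shall see that $v$ has a weak time derivative. For $0<\kappa<t$, define
\[\mathcal Z^\kappa(t,\cdot):=\frac12\int_0^{t-\kappa}\dot P_{t-s}\,\partial_sv(s,\cdot)\diff s.\]

\begin{theorem}\label{main}
Consider a game in class (S) or (O) that is strict at $x$, with $(T,x)\in\mathcal C$. The limit $\mathcal Z:=\lim_{\kappa\downarrow0}\mathcal Z^\kappa$ exists at $(T,x)$. On $\{\rho^*<T\}$ it exists in probability at $z^*$, and it is integrable there. Moreover,
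\begin{equation}\label{expansion}
v_n(x)=v(T,x)+\frac Tn\,\Lambda+o\Big(\frac1n\Big),\qquad\Lambda:=\mathcal Z(T,x)-\E^x\big[e^{-r\rho^*}\mathcal Z(z^*);\rho^*<T\big].
\end{equation}
\end{theorem}

\begin{remark}
If $\partial_tv$ were smooth, Dynkin's formula would give $\Lambda=\frac12\E^x\int_0^{\rho^*}e^{-rs}\partial_t^2v(T-s,X_s)\diff s$. This is only an interpretation and is not used. The rate $1/n$ cannot be improved in general: the data $f=0$, $\varphi=1$, $g=-h=2$ give $\Lambda=\frac12Tr^2e^{-rT}$.
\end{remark}

We say that the downward jumps have \emph{no gaps} if $\tail(y')<\tail(y)$ whenever $0<y<y'$ and $\tail(y)>0$. This includes the case without downward jumps.

\begin{theorem}\label{swap}
Consider a default swap game in class (S) whose downward jumps have no gaps, and let $(T,x)\in\mathcal C$.
\begin{enumerate}
\item The game is strict at $x$. With $\Lambda_V:=\Lambda+\frac T2\partial_T^2V_0(T,x)$,
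\[V_n=V+\frac Tn\Lambda_V+o\Big(\frac1n\Big),\qquad\text{and hence}\qquad2V_{2n}-V_n=V+o\Big(\frac1n\Big).\]
\item Let $(\hat p,\hat\alpha)=(qp,q\alpha)$ with $0\le q<1$. Suppose the hypotheses hold at an equilibrium premium $p^*$, that is, a premium with $V=0$. For large $n$, $V_n$ has a zero in $p$, and every such zero satisfies
\[p_n^*=p^*+\frac Tn\,\frac{\Lambda_V}{\mathcal A}+o\Big(\frac1n\Big),\qquad\mathcal A:=\E^x\Big[\int_0^{\rho^*}e^{-rs}\diff s+q\int_{\rho^*}^{\zeta\wedge T}e^{-rs}\diff s\Big].\]
\end{enumerate}
\end{theorem}

The proofs take four steps.
\begin{enumerate}
\item In Section \ref{s32}, we express the error through the semigroup.
\item In Section \ref{s33}, we bound this expression at an arbitrary stopping time.
\item In Section \ref{s34}, we show that exercise close to maturity contributes little.
\item In Section \ref{s35}, we pass to the limit.
\end{enumerate}
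From now on $n$ is large. Constants may depend on the starting point $x$.

\subsection{Expressing the Error using the Semigroup}\label{s32}
Let $\Pi_1$ be the restriction of $\Pi$ to $\{|y|>1\}$. To avoid moment assumptions we use the weight
\[\omega:=\sum_{j\ge0}(1+2\Pi_1(\R))^{-j}\,\Pi_1^{*j}*\operatorname{sech},\qquad m({\rm d}y):=\omega(y)\diff y.\]
It is positive, bounded and integrable, and it satisfies $|\omega'|,|\omega''|\le\omega$ and $\Pi_1*\omega\le C\omega$. Let $\HH:=L^2(D,m)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_{(y)}$ for the norm with the translated weight $\omega(\cdot-y)$. Let $\V$ be the closure of $C_c^\infty(D)$ under
\[\|\phi\|_\V^2:=\int_\R\big(\phi^2+\mathcal G(\phi)\big)\diff m,\qquad\mathcal G(\phi):=\nu^2\phi'^2+\int_{|z|\le1}(\phi(\cdot+z)-\phi)^2\,\Pi({\rm d}z).\]
The norm $\|\cdot\|_1$ refers to Lebesgue measure. Let $\mathsf p_t$ be the density of $X_t-X_0$, and put
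\[G(t,R):=\p\Big(\sup_{s\le t}|X_s-X_0|\ge R/2\Big),\qquad\vartheta:=\tfrac12(1+1/a).\]

\begin{lemma}\label{semi}
Functions in $\V$ vanish outside $D$ and are locally H\"older continuous with exponent $(a-1)/2$, with constant at most $C\|\phi\|_\V$. For $0<t\le2T$, $0<R\le1$, $j\ge0$ and bounded $\phi$, the following hold.
\begin{enumerate}
\item $G(t,R)\le CtR^{-a}$, $\ \Pi(|y|\ge R)\le CR^{-a}$, and $\mathsf p_t(z)\le Ct^{-1/a}\min\{\omega(z),G(t,|z|)\}$.
\item $\|\partial_t^jP_t\phi\|_\V\le C_jt^{-j-1/2}\|\phi\|$, and $|\partial_t^jP_t\phi(y)|\le C_jt^{-j}\min\{t^{-1/(2a)}\|\phi\|_{(y)},\,t^{-1/a}\|\phi\|_1\}$.
\item If $\phi$ vanishes within distance $R$ of $y$, then
\[|\dot P_t\phi(y)|\le Ct^{-1-1/a}G(t,R)^\vartheta\|\phi\|_1\qquad\text{and}\qquad|\dot P_t\phi(y)|\le C_R\,t^{-3/4}\|\phi\|_\infty.\]
\item $\|\dot P_t\phi\|_\infty\le C\|\phi\|_\infty/t$.
\item For $K\ge1$, with probability at least $c_K>0$, the process $X-X_0$ passes above $KR$ before time $R^a$ and before passing below $-R/2$. The same holds for $X_0-X$.
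\end{enumerate}
\end{lemma}

For $t>2T$, the bounds (1)--(4) hold with an extra factor $e^{Ct}$. We apply them at $t=\Gamma_k$ by means of
\[\E[\Gamma_k^be^{C\Gamma_k}]\le C_bt_k^b,\]
which holds for $b>-1$ and $1\le k\le n$, and also for $b=-1$ when $k\ge2$.

Put $w_k:=(v_k-v_{k-1})/\delta$. For $t\in(t_{k-1},t_k]$ let $\hat w(t,\cdot):=w_k$, $\hat\lambda(t,\cdot):=\lambda_k$ and $\theta(t):=(t_k-t)/\delta$. A \emph{step function} is a function $\phi(t,y)$ that is constant in $t$ on each of these intervals, and bounded and continuous in $y\in D$. For such a function define
\[Z[\phi](t,\cdot):=\lim_{\kappa\downarrow0}\int_0^{t-\kappa}\theta(s)\dot P_{t-s}\phi(s,\cdot)\diff s.\]
The limit exists because, on a subinterval $(s_1,s_2)$ of one step, integration by parts gives
\begin{equation}\label{parts}
\int_{s_1}^{s_2}\theta(s)\dot P_{t-s}\phi\diff s=\theta(s_1+)P_{t-s_1}\phi-\theta(s_2)P_{t-s_2}\phi-\frac1\delta\int_{s_1}^{s_2}P_{t-s}\phi\diff s.
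\end{equation}
Set $Z_n:=Z[\hat w]$ and
\[\Delta(t,\cdot):=\int_0^tP_{t-s}(\hat\lambda-\lambda)(s,\cdot)\diff s,\qquad Y_n:=\begin{cases}-Z_n-\theta\hat w,&t>2\delta,\\ \Delta/\delta,&t\le2\delta.\end{cases}\]
Note that $Y_n$ vanishes at $t=0$ and outside $D$. Along the path $(T-s,X_s)$, let $\rho_n^+$ be the first time that $\hat v=h$ or $v=g$, and let $\rho_n^-$ be the first time that $\hat v=g$ or $v=h$. Both are capped at $T\wedge\zeta$. Write $z_n^\pm:=(T-\rho_n^\pm,X_{\rho_n^\pm})$.

\begin{lemma}\label{sandwich}
For every $x\in D$,
\[\E^x\big[e^{-r\rho_n^-}Y_n(z_n^-)\big]\le\frac{v_n(x)-v(T,x)}\delta-Z_n(T,x)\le\E^x\big[e^{-r\rho_n^+}Y_n(z_n^+)\big].\]
\end{lemma}

Below, $(\rho_n,z_n)$ stands for either of the pairs $(\rho_n^\pm,z_n^\pm)$.

\subsection{Energy Estimates}\label{s33}
Write $[w]_M:=(-M)\vee w\wedge M$ for $0<M\le\infty$.

\begin{lemma}\label{quot}
\begin{enumerate}
\item $|w_k|\le Q|w_{k-1}|$ for $k\ge2$.
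\item $\|w_k\|_\infty\le C/t_k$ and $\sup_y\|w_k\|_{(y)}\le Ct_k^{1/(2a)-1}$ for $k\ge1$.
\item For $j\ge1$ and every $M$, $\ \delta\sum_{k=j+1}^n\|[w_k]_M\|_\V^2\le C\int|w_j|\,(|w_j|\wedge M)\diff m$.
\end{enumerate}
\end{lemma}

Define $\pi_s$ by $P_s\phi(x)=\langle\phi,\pi_s\rangle$. By Lemma \ref{semi}(1), $\pi_s\le Cs^{-1/a}$. The next lemma takes the place of regularity of the exercise boundaries.

\begin{lemma}\label{stop}
Let $\bar\pi$ be continuous, with $\pi_s(y)\le\bar\pi(s,y)\le Cs^{-1/a}$ for $0<s\le2T$. Let $\rho$ be a stopping time, and let $B\in\mathcal F_\rho$ satisfy $B\subset\{\rho<T\wedge\zeta\}$ and $\E^x[\rho^{-1/a};B]<\infty$. For every step function $\phi$ with values in $\V$,
\[\E^x\big[|Z[\phi](T-\rho,X_\rho)|;B\big]\le C\,\E^x[\bar\pi(\rho,X_\rho);B]^{1/2}\Big(\int_0^T\|\phi(t,\cdot)\|_\V^2\diff t\Big)^{1/2}.\]
\end{lemma}

\subsection{Exercise Close to Maturity}\label{s34}
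The energy of $\hat w$ blows up as $t\downarrow0$. For swaps, this is offset by the fact that few paths survive near the default barrier.

\begin{lemma}\label{WH}
In class (S), for $T/4\le s\le2T$ and $0<y,R\le1$,
\[\pi_s(y)\le Cy^{a-1},\qquad\int_0^R\pi_s(y)\tail(y)\diff y\le CR^\varsigma.\]
Under (S2), $X$ does not creep downward.
\end{lemma}

\begin{lemma}\label{layer}
In both classes, for each $\eta>0$ there are $\eps_0>0$ and $C_\eta$ such that, for $\eps\le\eps_0$ and large $n$,
\[\E^x\big[|Y_n(z_n)|;T-\rho_n<\eps\big]\le\eta+C_\eta\,\p^x(0<T-\rho_n<\eps)^{1/2}.\]
The bound is locally uniform in $x\in D$.
\end{lemma}

\subsection{Passage to the Limit}\label{s35}
We first show that the randomized game reproduces strict exercise exactly.

\begin{lemma}\label{barrier}
Let $t_0\in(0,T)$, or $t_0\in[0,T)$ in class (O). Let $I'\Subset I\Subset D$ be open intervals, and suppose that $v(t_0,\cdot)=h$ and $f+Lv(t_0,\cdot)\le-c$ on $I$. There is $\eta>0$, locally uniform in $t_0$, such that $\hat v=h$ on each compact subset of $(t_0,t_0+\eta)\times I'$ for large $n$. In particular, $v=h$ on this rectangle. The symmetric statement holds for $g$.
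\end{lemma}

\begin{lemma}\label{exit}
Under the hypotheses of Theorem \ref{main}, $z_n\to z^*$ a.s. On $\{\rho^*=T\}$, a.s.\ $\rho_n=T$ for large $n$. On $\{\rho^*<T\}$, a.s.\ $\hat w(z)\to0$ as $n\to\infty$ and $z\to z^*$.
\end{lemma}

Let $Z_n^\kappa(t,\cdot):=\int_0^{t-\kappa}\theta(s)\dot P_{t-s}\hat w(s,\cdot)\diff s$.

\begin{lemma}\label{far}
\begin{enumerate}
\item $Z_n^\kappa\to\mathcal Z^\kappa$ locally uniformly on $(\kappa,T]\times\R$.
\item If $(T,x)\in\mathcal C$, then $|Z_n-Z_n^\kappa|(T,x)\le C\kappa^{1/4}$ for small $\kappa$ and large $n$.
\end{enumerate}
\end{lemma}

Lemmas \ref{quot}--\ref{layer} make $Y_n(z_n)$ uniformly integrable. By Lemma \ref{exit}, $\hat w$ agrees near $z^*$ with its truncation at any small level, and this truncation has small energy by Lemma \ref{quot}(3). Together with Lemma \ref{far}, these facts identify the limit of both bounds in Lemma \ref{sandwich}.

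\section{Examples}\label{sec4}

\subsection{Credit Risk Models}
Brownian motion with drift and exponential downward jumps, the model used in \cite[Section 4]{ELY}, has order $2$ and satisfies (S1). So do the Black--Cox, Merton and Kou models. Spectrally negative stable and tempered stable processes of index $a\in(1,2)$, and CGMY processes with $Y=a\in(1,2)$, have order $a$ and satisfy (S2). Adding a Brownian motion to one of these gives order $2$ and (S1). None of these models has gaps, so Theorem \ref{swap} applies to all of them.

\subsection{The American Put}
Suppose that $\E e^{X_1-X_0}=e^{r-\varrho}$ for a dividend rate $\varrho\ge0$. Take $f=0$, $\varphi(y)=(K-e^y)^+$ and $g=K+1$. Let $h\in C_b^2$ equal $K-e^y$ for $y\le\log K$ and be negative beyond. The values lie in $(0,K]$, so the seller never stops and the buyer stops only where $h=\varphi$. Hence $v$ is the put price and $v_n$ is Carr's approximation.

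\begin{corollary}\label{put}
Let $X$ have order $a\in(1,2]$. If $a=2$, assume $\int_{|y|\le1}|y|^\beta\Pi({\rm d}y)<\infty$ for some $\beta<2$. Then \eqref{expansion} holds for the American put at every point of its continuation region.
\end{corollary}

\subsection{A Process of Bounded Variation}
Assumption \ref{order} cannot simply be dropped. Let $X_t=x+t-M_t$, where $M$ is a Poisson process of rate one. Take $x=1-T$, with $T<1$ and $(\tilde\alpha+\tilde p)T<\gamma_b\wedge\gamma_s$. The vanilla CDS with terms $(\tilde p,\tilde\alpha)$ and maturity $t$ has a value $u(t,y)$ with $|u|\le(\tilde\alpha+\tilde p)t$. Therefore nobody exercises in the true or the randomized game. For a cancellation game ($\hat p=\hat\alpha=0$), the error is then $\E u(\Gamma_n,x)-u(T,x)$. Now
\[\partial_tu(t,x)=e^{-rt}\big[\tilde\alpha\,\p^x(t<\zeta,X_t\le1)-\tilde p\,\p^x(t<\zeta)\big]\]
is bounded and jumps down by $\tilde\alpha e^{-(r+1)T}$ at $t=T$. By the central limit theorem, the error is asymptotic to $-\tilde\alpha e^{-(r+1)T}T/\sqrt{2\pi n}$.

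\section{Conclusions}\label{sec5}
For a large class of L\'evy models of order above one, a finite-maturity default swap game can be computed from perpetual games with an error $c/n+o(1/n)$. This justifies one step of extrapolation for both the value and the equilibrium premium.

Two questions remain. We obtain no rate for the remainder, so repeated extrapolation is not justified by our results. We also do not cover processes of order at most one, such as the normal inverse Gaussian and variance gamma processes. Section \ref{sec4} shows that further conditions are needed in that range.

\appendix
\section{Proofs}
We begin with Lemma \ref{semi}, which concerns only the process $X$.

\begin{proof}[Proof of Lemma \ref{semi}]
Let $\mathcal L_0$ be the generator of $X$ without its jumps larger than one. By Assumption \ref{order} and the bounds on $\omega'$ and $\omega''$, the norm $\|\phi\|_\V$ is equivalent to the $H^{a/2}(\R)$ norm of $\sqrt\omega\,\phi$. The first claim is then the Sobolev embedding.

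(1) The maximal inequality $G(t,R)\le Ct\sup_{|\xi|\le2/R}|\psi(\xi)|$ of \cite[Section 5.1]{BSW} gives the first bound. Dividing by $t$ and letting $t\downarrow0$ gives the second. The process generated by $\mathcal L_0$ and its Esscher transforms with parameters $\pm1$ satisfy the lower bound in Assumption \ref{order}. Fourier inversion therefore bounds its density by $Ct^{-1/a}e^{-|z|}$. Convolving with the large jumps and using $\Pi_1*\omega\le C\omega$ gives $\mathsf p_t\le Ct^{-1/a}\omega$. Finally, $\mathsf p_t=\mathsf p_{t/2}*\mathsf p_{t/2}$ gives $\mathsf p_t(z)\le2\|\mathsf p_{t/2}\|_\infty G(t,|z|)$.

(2) For $\phi\in C_c^\infty(D)$, the function $\sqrt\omega\,\mathcal L_0\phi-\mathcal L_0(\sqrt\omega\,\phi)$ has $L^2({\rm d}y)$ norm at most $C\|\phi\|_\V$. The operator $\mathcal L-\mathcal L_0$ is bounded on $L^2(m)$. Hence $\mathcal E(\phi,\chi):=-\langle L\phi,\chi\rangle$ extends to a bounded form on $\V$.

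Let $\Theta(0)=0$ and $\Theta'=[\,\cdot\,]_M$. Since $\Theta$ is convex with $1$-Lipschitz derivative,
\[\Theta'(\phi)\mathcal L\phi\le\mathcal L\Theta(\phi)-\tfrac12\mathcal G([\phi]_M).\]
The adjoint of $\mathcal L$ satisfies $\mathcal L^*\omega\le C\omega$, so integration against $m$ gives
\begin{equation}\label{garding}
\mathcal E(\phi,[\phi]_M)\ge\frac12\int\mathcal G([\phi]_M)\diff m-C\int\Theta(\phi)\diff m.
\end{equation}
This extends to $\phi\in\V$, because truncation maps norm-convergent sequences in $\V$ to weakly convergent ones. The bound on $\mathcal L^*\omega$ also gives $\int P_t|\phi|\diff m\le e^{Ct}\int|\phi|\diff m$.

The case $M=\infty$ of \eqref{garding} shows that $\mathcal E$ is a closed sectorial form. Its semigroup is that of the process killed on leaving $D$; see \cite[Section 3.5]{Osh}. Thus $P_t$ is analytic on $\HH$, which gives the first bound of (2). The constants are the same for all translates of $\omega$. For the second bound write $\partial_t^jP_t=P_{t/3}(L^jP_{t/3})P_{t/3}$. By (1), $|P_t\phi(y)|\le Ct^{-1/(2a)}\|\phi\|_{(y)}$ and $\|P_t\phi\|_{(y)}\le Ct^{-1/(2a)}\|\phi\|_1$, and the claim follows.

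(3) Let $M_j$ be the supremum of $|\partial_s^jP_s\phi(y)|$ over $s\in[t/2,t]$. The Landau--Kolmogorov inequality states that
\[t|\dot P_t\phi(y)|\le C_jM_0^{1-1/j}(M_0+t^jM_j)^{1/j}.\]
For the first bound use $M_0\le Ct^{-1/a}G(t,R)\|\phi\|_1$ and (2), with $1-1/j\ge\vartheta$. For the second use $j=2$, $M_0\le C_Rt\|\phi\|_\infty$ and $t^2M_2\le Ct^{-1/2}\|\phi\|_\infty$.

(4) Split $\phi$ according to the distance from $y$. The part within distance $t^{1/a}$ is handled by (2), and the part beyond distance one by the second bound in (3). The dyadic shells of radius $R\in[t^{1/a},1]$ contribute at most $C\|\phi\|_\infty\sum_RR\,t^{-1-1/a}(tR^{-a})^\vartheta$. This is at most $C\|\phi\|_\infty/t$, since $a\vartheta>1$.

(5) The processes $(X_{R^as}-X_0)/R$, $R\le1$, have exponents $\psi_R$ with $|\psi_R|\le C(R^a+|\xi|^a)$ and $\operatorname{Re}\psi_R\ge c|\xi|^a-C$. They form a relatively compact family, and every limit point has unbounded variation. A L\'evy process of unbounded variation stays in any tube around any line through the origin, over a bounded time interval, with positive probability \cite[Proposition 1.1]{AD}. The portmanteau theorem gives the uniform bound.
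\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
Choose the constant in $\bar f$ so that $\bar f\ge|f+Lh|\vee|f+Lg|$. The compensation formula gives
\begin{equation}\label{pot}
\int_0^tP_s\bar f(y)\diff s\le C\big(t\wedge1+\p^y(\zeta\le t)\big).
\end{equation}

Suppose $v_{k-1}$ lies between $h$ and $g$. For $|\lambda|\le\bar f$ put $u_\lambda:=Q(v_{k-1}+\delta(f+\lambda))$. This function is bounded and continuous on $D$ by \eqref{pot} and Lemma \ref{semi}(2). For each $y$, $u_\lambda(y)$ is a weak$^*$ continuous function of $\lambda/\bar f\in L^\infty$. Assign to $\lambda$ the set of all $\lambda'$ with $|\lambda'|\le\bar f$ such that
\[\lambda'=\bar f\text{ on }\{u_\lambda<h\},\quad\lambda'=-\bar f\text{ on }\{u_\lambda>g\},\quad\lambda'\le0\text{ on }\{u_\lambda>h\},\quad\lambda'\ge0\text{ on }\{u_\lambda<g\}.\]
This map has nonempty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $\lambda_k$. Put $v_k:=u_{\lambda_k}$.

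On $\{v_k<h\}$ we have $(v_{k-1}-h)/\delta+f+\lambda_k+Lh\ge0$. So $e^{-(r+1/\delta)s}(v_k-h)(X_s)$ is a supermartingale until $X$ leaves this set, when it is nonnegative. Hence the set is empty. Likewise $v_k\le g$. The process
\[e^{-rs}v_{k-N_s}(X_s)+\int_0^se^{-ru}(f+\lambda_{k-N_u})(X_u)\diff u,\]
stopped at $\zeta\wedge\Gamma_k$, is a martingale. Optional sampling and the signs of the multipliers show that $v_k$ is the value and that the stated times form a saddle point.

By \eqref{pot}, $v_k=Q^lv_{k-l}+O(t_l)$ locally uniformly in $D$. Lemma \ref{semi}(2) then shows that the functions $\hat v$ are asymptotically equicontinuous on compact subsets of $(0,T]\times D$. Along a subsequence, $\hat v\to v$ locally uniformly and $\hat\lambda/\bar f\to\lambda/\bar f$ weak$^*$. The sign conditions pass to the limit. We let $n\to\infty$ in
\[v_k=Q^k\varphi+\delta\sum_{j\le k}Q^{k-j+1}(f+\lambda_j).\]
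By Lemma \ref{semi}(4), $Q^l\to P_s$ in total variation when $t_l\to s>0$. The region where $\bar f$ is large is uniformly negligible, because $\delta\sum_{l\ge1}Q^l=\int_0^\infty P_s\diff s$ and \eqref{pot} holds. This gives \eqref{mult} for $v$. Optional sampling identifies $v$ as the value, so the whole sequence converges.

In class (O), $\|v_k-\varphi\|_\infty\le\|Q^k\varphi-\varphi\|_\infty+Ct_k$, which extends the convergence to $t=0$. In class (S), a buyer who never stops shows that
\[0\ge v_k(y)\ge-C\big(\eps+\p^y(\zeta>\eps)+\p(\Gamma_k\le\eps)\big)\qquad\text{for all }\eps>0.\]
Since $X$ has unbounded variation, $\p^y(\zeta>\eps)\to0$ as $y\downarrow0$. This extends continuity and convergence to $y=0$.

For monotonicity, drive processes from $x<x'$ by the same increments. Let the seller at $x'$ stop when the optimal seller at $x$ stops or the lower process defaults. Since $f$ is nonincreasing and $h,g,\varphi$ are nonpositive constants, she pays no more than at $x$.
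\end{proof}

\begin{proof}[Proof of Proposition \ref{decomp}]
Subtract $V_0(T,x)$ and $\gamma_s=\gamma_s\E^x[e^{-r\rho}+\int_0^\rho re^{-rs}\diff s]$ from \eqref{cash}, and apply the compensation formula to default by a jump. What remains is \eqref{J} plus
\[\gamma_s\E^x[e^{-r\rho};\sigma=\tau<\zeta\wedge T]+(\tilde\alpha-\gamma_s)\E^x[e^{-r\zeta};\rho=\zeta,\ X_{\zeta-}=0].\]
Both terms are nonnegative, so the buyer can secure $v(T,x)$. The first term replaces the payoff at a tie by $-\gamma_b\in[h,g]$, which preserves the saddle point inequalities. The second vanishes if the seller also stops at $\sigma_\eps:=\inf\{s:X_s\le\eps\}$. By optional sampling this costs her at most $\E^x[|v(T-\sigma_\eps,X_{\sigma_\eps})|;\sigma_\eps<T]$. This cost tends to zero with $\eps$, because $v(t,0)=0$ for $t>0$ and $\p^x(\zeta=T)=0$. The randomized game is treated in the same way.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sandwich}]
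Let $\bar v:=\hat v-\delta\theta\hat w$ be the linear interpolant of the $v_k$. The identity $\partial_uP_uQ=(P_uQ-P_u)/\delta$ and \eqref{mult} give $\dot P_uv_k=P_u(w_k-f-\lambda_k)$. Hence, for a.e.\ $s<t$,
\[\partial_s\big(P_{t-s}\bar v(s,\cdot)\big)=P_{t-s}(f+\hat\lambda(s,\cdot))+\delta\theta(s)\dot P_{t-s}\hat w(s,\cdot).\]
Integrating and subtracting the equation for $v$ yields the exact identity
\begin{equation}\label{identity}
\bar v-v=\Delta+\delta Z_n.
\end{equation}
Before $\rho_n^+$ we have $\hat\lambda\le0\le\lambda$ along the path, so $\Delta(T,x)\le\E^x[e^{-r\rho_n^+}\Delta(z_n^+)]$. If $\rho_n^+<T\wedge\zeta$, then $\hat v\le v$ at $z_n^+$ by right-continuity. There \eqref{identity} gives $\Delta\le-\delta(Z_n+\theta\hat w)$. Since $\bar v(T,\cdot)=v_n$, the upper bound follows. The lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quot}]
(1) For $k\ge2$ we have $w_k=Q(w_{k-1}+\mu_k)$, where $\mu_k:=\lambda_k-\lambda_{k-1}$. Where $w_k>0$, we have $v_k>h$ and $v_{k-1}<g$, so $\mu_k\le0$. Similarly $\mu_k\ge0$ where $w_k<0$. Thus $w_k-Q|w_{k-1}|$ is the image under $Q$ of a function that is nonpositive on $\{w_k>0\}$. Stopping at the exit from this set gives $w_k\le Q|w_{k-1}|$. The same argument applies to $-w_k$.

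(2) \emph{Class (S).} The compensation formula gives $\delta Q\tail\le1-Q1$. Hence $|v_1-\varphi|\le C(\delta+1-Q1)$ on $D$. By (1),
\[|w_k|\le C(1+b_k),\qquad b_k:=Q^{k-1}(1-Q1)/\delta\ge0.\]
We have $b_1\le1/\delta$ and $b_k=-\E\dot P_{\Gamma_k}1$ for $k\ge2$, so $b_k\le C/t_k$. Since $b_k=Q^{k-j}b_j$, Lemma \ref{semi}(1) gives
\[t_k\int_Db_k\diff m\le C\delta\sum_{j\le k}\int_Db_j\diff m=C\int_D(1-Q^k1)\diff m\le Ct_k^{1/a}.\]
This holds for every translate of $\omega$. The two bounds on $b_k$ give the claim.

\emph{Class (O).} Let $d(y):=1\wedge\operatorname{dist}(y,\mathcal K)$. The distribution $L\varphi$ is a measure. It has atoms of size at most $C\nu^2$ on $\mathcal K$, and a density bounded by $Cd^{1-\beta}$. Since $w_1=Q(L\varphi+f+\lambda_1)$, part (1) gives $\int|w_k|\diff m\le C$ and, for every $\ell\le1$,
\begin{equation}\label{wkink}
|w_k(y)|\le C\ell^{1-\beta}+C(\nu^2+\ell^{2-\beta})\,\E\sup_{d(z)\le\ell/4}\mathsf p_{\Gamma_k}(z-y).
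\end{equation}
The choice $\ell=1\wedge t_k^{1/a}$ gives $\|w_k\|_\infty\le Ct_k^{1/a-1}$, which implies both claims.

(3) Suppose first that $f$ is bounded. For $k\ge2$, $w_k$ is then in the domain of the generator on $\HH$, and $w_k-w_{k-1}=\delta Lw_k+\mu_k$. Multiply by $[w_k]_M$ and use $\mu_kw_k\le0$, the convexity of $\Theta$ and \eqref{garding}. This gives
\[(1-C\delta)\int\Theta(w_k)\diff m+\frac\delta2\int\mathcal G([w_k]_M)\diff m\le\int\Theta(w_{k-1})\diff m.\]
Since $\frac12[w]_M^2\le\Theta(w)\le|w|(|w|\wedge M)$, Gronwall's inequality proves the claim, with a constant independent of $f$. In class (S), apply this to $f\wedge K$ and let $K\to\infty$. The game values converge boundedly by \eqref{pot}, and the $\V$-norm is lower semicontinuous on $\HH$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stop}]
Define $u_s\in\HH$ by $\langle\chi,u_s\rangle=\E^x[e^{-rs}\chi(X_s);B,\ \rho\le s<\zeta]$, with $u_s=0$ for $s\le0$. Then $0\le u_s\le\pi_s$. We claim that
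\begin{equation}\label{dual}
\int_0^T\|u_s\|_\V^2\diff s\le C\,\E^x[\bar\pi(\rho,X_\rho);B].
\end{equation}
For this we may increase $r$ so that $\mathcal E$ is coercive. Let $P^*$ be the adjoint semigroup on $\HH$, and let $\eta>0$. The function $u_{s+\eta}-P_\eta^*u_s$ is nonnegative, being the density of the paths in $B$ with $s<\rho\le s+\eta$. Hence
\[\|u_{s+\eta}\|^2-\|P_\eta^*u_s\|^2\le2\,\E^x[\bar\pi(s+\eta,X_{s+\eta});B,\ s<\rho\le s+\eta].\]
Coercivity gives $\|u_s\|^2-\|P_\eta^*u_s\|^2\ge c\int_0^\eta\|P_t^*u_s\|_\V^2\diff t$. Integrate over $s\in(-\eta,T)$ and note that $\int_{-\eta}^T(\|u_{s+\eta}\|^2-\|u_s\|^2)\diff s\ge0$. We obtain
\[\frac c\eta\int_0^\eta\int_0^T\|P_t^*u_s\|_\V^2\diff s\diff t\le\frac2\eta\,\E^x\Big[\int_\rho^{\rho+\eta}\bar\pi(s,X_s)\diff s;B\Big].\]
Let $\eta\downarrow0$. Fatou's lemma on the left and dominated convergence on the right give \eqref{dual}.

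If $\phi$ takes values in $C_c^\infty(D)$, then $\dot P_t\phi=P_tL\phi$, and the strong Markov property gives
\[\E^x\big[e^{-r\rho}Z[\phi](T-\rho,X_\rho);B\big]=-\int_0^T\theta(T-s)\,\mathcal E\big(\phi(T-s,\cdot),u_s\big)\diff s.\]
A bounded element of $\V$ is the limit, in $\V$ and pointwise, of uniformly bounded functions in $C_c^\infty(D)$. By \eqref{parts}, the identity therefore holds for every $\phi$ in the lemma. Split $B$ according to the sign of $Z[\phi](T-\rho,X_\rho)$, and apply the Cauchy--Schwarz inequality and \eqref{dual} to each part.
\end{proof}

\begin{proof}[Proof of Lemma \ref{WH}]
We use \cite[Chapters III and VI]{Ber}. Kill $X$ at an independent exponential time $\mathbf e$ of mean one. Let $\Phi_\pm$ be the Laplace exponents of the ascending and descending ladder height processes, normalized so that $1+\psi(\xi)=\Phi_+(-i\xi)\Phi_-(i\xi)$. Their renewal functions $U_\pm$ are subadditive, and $U_\pm(y)\asymp1/\Phi_\pm(1/y)$.

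Every Bernstein function satisfies $|\Phi(\pm i\xi)|\le C\Phi(\xi)\le C\xi$ for $\xi\ge1$. The factorization thus gives $\Phi_+(\xi)\ge c\xi^{a-1}$, that is, $U_+(y)\le Cy^{a-1}$. By the Chapman--Kolmogorov equation at time $s/2$ and duality,
\[\pi_s(y)\le C\,\p^0\Big(\sup_{t\le s/2}X_t\le y\Big)\le CU_+(y).\]
This proves the first bound, and the second under (S1).

Now assume (S2), and let $R$ be small. The Wiener--Hopf factorization gives
\[\E^y\int_0^{\zeta\wedge\mathbf e}\chi(X_s)\diff s=\int_{[0,y)}U_-({\rm d}u)\int_{[0,\infty)}U_+({\rm d}z)\,\chi(y-u+z).\]
For $\chi=\tail$ the left side is at most one. Integrating over $y\in(0,2R)$ gives
\[U_-(R)\int_0^RU_+(y)\tail(2y)\diff y\le2R.\]
For $\chi=1_{[0,2R]}$ and $y=R$, the left side is at least $cR^a$ by Lemma \ref{semi}(1). Hence $U_-(R)U_+(R)\ge cR^a$. By (S2), the function $I(R):=\int_0^RU_+(y)y^{-a}\diff y$ therefore satisfies
\[I(R)\le CR/U_-(R)\le CR^{1-a}U_+(R)=CR\,I'(R).\]
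This differential inequality gives $I(R)\le CR^\varsigma$, and the second bound follows because $\tail(y)\le Cy^{-a}$. Moreover $R/U_-(R)\le CI(2R)\to0$. So the descending ladder height process has no drift, and $X$ does not creep downward.
\end{proof}

\begin{proof}[Proof of Lemma \ref{layer}]
\emph{Class (S).} For small $t_k$ we have $v_k\ge-\gamma_s-Ct_k>h$, so the buyer does not stop. To locate the seller's region, let her start at $y$ and stop below $y/2$. This gives
\[v_k(y)\le Ct_k\tail(y/2)-c\,\p^y\Big(\inf_{s\le2t_k}X_s\ge y/2\Big).\]
Apply Lemma \ref{semi}(5) on successive dyadic scales until $X$ exceeds a large multiple of $t_k^{1/a}$, and then apply Lemma \ref{semi}(1). This bounds the last probability below by $c(1\wedge yt_k^{-1/a})^K$ for some fixed $K$. The same estimates hold for $v$. Consequently, for a small grid point $t$ and $\ell:=t^{1/a}$, contact at a remaining time in $(0,2t]$ occurs only at levels $y\le A$, where
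\[A\le C\ell\ \text{ always},\qquad A\le C\ell\,t^\varsigma\ \text{ under (S1)}.\]

Let $B:=\{0<T-\rho_n\le2t,\ \rho_n<\zeta\}$. By Lemma \ref{semi}(5) and the strong Markov property,
\[c\,\p^x(B)\le\p^x\big(|\zeta-T|\le2t,\ X_{\zeta-}\le C\ell\big).\]
By Lemma \ref{semi}(4), $\zeta$ has a bounded density near $T$. Under (S2) we can also use the compensation formula and Lemma \ref{WH}. Thus
\[\p^x(B)\le Ct\ \text{ always},\qquad\p^x(B)\le Ct^{1+\varsigma}\ \text{ under (S2)}.\]

Take $t=2^i\delta$ with $i\ge1$, let $B':=B\cap\{T-\rho_n>t\}$, and let $t_j=t/2$. Split $\hat w$ at time $t_j$. At times in $(t,2t]$, Lemmas \ref{semi}(2) and \ref{quot}(2) show that $Z[\hat w1_{(0,t_j]}]$ has $\V$-norm at most $Ct^{-3/2}\ell^{1/2}$. So does the majorant $Q^{k-j}|w_j|$ of $|\hat w|$. By the H\"older bound, both are at most $C(A/\ell)^{(a-1)/2}/t$ on $(0,A]$.

The function $\hat w1_{(t_j,T]}$ has energy at most $C\ell/t^2$ by Lemma \ref{quot}. Apply Lemma \ref{stop} to it, with $\bar\pi(s,y)=C(y^+\wedge1)^{a-1}$ for $s\ge T/2$. Altogether,
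\[\E^x[|Y_n(z_n)|;B']\le C\Big(\frac A\ell\Big)^{(a-1)/2}\Big(\frac{\p^x(B)}t\Big)^{1/2}\le Ct^\varsigma.\]
The first factor is small under (S1), and the second under (S2).

It remains to treat $B$ for $t=\delta$. Splitting $\bar f$ at a level $R$ and using Lemma \ref{WH} gives
\[\E^x[|\Delta(z_n)|;B]\le C\delta R^\varsigma+C\delta R^{-a}\,\p^x(B).\]
With $R=\delta^{1/(2a)}$ this is at most $C\delta^{1+\varsigma}$. Summing over $i$ bounds the left side of the lemma by $C\eps^\varsigma$ for large $n$.

\emph{Class (O).} The multipliers are bounded, so $|Y_n|\le C$ for $t\le2\delta$. This part is absorbed in the last term of the lemma. Put $\mathsf d(t,y):=d(y)\vee t^{1/a}$. For small dyadic $\ell$ let
\[B_\ell:=\{2\delta<T-\rho_n<\eps,\ \ell\le\mathsf d(z_n)<2\ell\}.\]
Given $B_\ell$, the point $X_T$ lies within $C\ell$ of $\mathcal K$ with probability at least $1/2$. Hence $\p^x(B_\ell)\le C\ell$. We claim that, on $B_\ell$,
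\begin{equation}\label{claim}
|\hat w(z_n)|\le M,\quad\big|Z[\hat w-[\hat w]_M](z_n)\big|\le CM,\qquad M:=\begin{cases}C\ell^{1-a},&a<2,\\ C\ell^{-1}\log^{-3}(1/\ell),&a=2.\end{cases}
\end{equation}

Let $a<2$. By \eqref{wkink} and Lemma \ref{semi}(1), $|\hat w|\le C\mathsf d^{1-a}$. So $\hat w-[\hat w]_M$ is supported in $\{\mathsf d\le\ell/2\}$, and its $L^1$ norm in space is at most $C\ell^{2-a}$. This support is separated from $z_n$ by $\ell/2$ in space or by $c\ell^a$ in time. Lemma \ref{semi}(2) and (3) bound the second quantity in \eqref{claim} by
\[C\ell^{2-a}\int_0^{(2\ell)^a}u^{-1-1/a}(u\ell^{-a})^\vartheta\diff u\le C\ell^{1-a}.\]

Let $a=2$. We first show that contact at $(t,y)$ with $t$ small forces
\begin{equation}\label{thin}
d(y)^2\ge t\log^{1/2}(1/t).
\end{equation}
By symmetry, consider contact with $h$ near a kink $y_0$. There is none if $\varphi(y_0)>h(y_0)$. Otherwise the kink is convex, and near $y_0$ the measure $L\varphi$ has a positive atom and a density bounded below. Then \eqref{mult} and Lemma \ref{semi}(1) give
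\[v(t,y)-\varphi(y)\ge c\int_0^t\mathsf p_s(y_0-y)\diff s-Ct.\]
The non-Gaussian part of $X_s-X_0$ is $o(\sqrt s)$ in probability, so $\mathsf p_s(z)\ge cs^{-1/2}e^{-Cz^2/s}$ for small $s$. If \eqref{thin} fails, the right side is at least $c\sqrt t\,e^{-C\log^{1/2}(1/t)}-Ct>0$. The same argument applies to $v_k$, since $\p(\Gamma_k\ge t_k/2)\ge c$. This proves \eqref{thin}.

On $B_\ell$ we therefore have $d(X_{\rho_n})\ge\ell$ and $T-\rho_n\le t_\ell:=4\ell^2\log^{-1/2}(1/\ell)$. Treating the Gaussian part separately gives $G(u,R)\le C(u/R^2)^{10}+CuR^{-\beta}$. With this, \eqref{wkink} yields $|w_k|\le M$ on $\{d\ge\ell/2\}$ for $t_k\le2t_\ell$. Lemma \ref{semi}(3) bounds the second quantity in \eqref{claim} by $C\int_0^{t_\ell}u^{-3/2}G(u,\ell/2)^{3/4}\diff u\le CM$. This proves \eqref{claim}.

It remains to estimate $Z[[\hat w]_M](z_n)$. The first time step contributes at most $CM$ by \eqref{parts}. The other steps have energy at most $CM$, by Lemma \ref{quot}(3) and $\int|w_1|\diff m\le C$. Lemma \ref{stop} now gives
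\[\E^x[|Y_n(z_n)|;B_\ell]\le C(M\ell)^{1/2}.\]
This is summable over dyadic $\ell$. Choose $\ell_0$ so that the sum over $\ell\le\ell_0$ is below $\eta$, and take $\eps_0\le\ell_0^a$. On the remaining event $d(X_{\rho_n})\ge\ell_0$, so \eqref{claim} holds with a constant $M$ depending on $\ell_0$. The same argument bounds its contribution by $C_\eta\,\p^x(0<T-\rho_n<\eps)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{barrier}]
Choose $R>0$ so that the $2R$-neighborhood of $I'$ lies in $I$. Take a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=0$ and $\chi=1$ outside $(-R,R)$. Fix $y_0\in I'$ and a grid point $t_k$ in a compact subset of $(t_0,t_0+\eta)$. Let $t_i$ be the first grid point not below $t_0$. For $i\le j\le k$ define
\[\Psi_j:=h+\kappa\big(\chi(\cdot-y_0)+t_k-t_j\big)\ \text{ on }I,\qquad\Psi_j:=v_j\ \text{ outside }I.\]
For $|y-y_0|<R$,
\[\Big(f+L\Psi_j-\frac{\Psi_j-\Psi_{j-1}}\delta\Big)(y)\le-c+C\kappa+\int_{y+z\notin I}|v_j-v(t_0,\cdot)|(y+z)\,\Pi({\rm d}z).\]
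Choose first $\kappa$ small, then $\eta$ small, and then $n$ large. By Proposition \ref{exist}, the right side is then negative, $v_j\le\Psi_j$ for $|y-y_0|\ge R$, and $v_i\le\Psi_i$ everywhere. Where $v_j>\Psi_j$ we have $v_j>h$, so $\lambda_j\le0$. Thus $e^{-rs}(v_{k-N_s}-\Psi_{k-N_s})(X_s)$ is a submartingale until it becomes nonpositive, which happens by time $\Gamma_{k-i}$. Therefore $v_k(y_0)\le\Psi_k(y_0)=h(y_0)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exit}]
By quasi-left-continuity, a.s.\ the left limits of the path lie in $\mathcal C$ before $\rho^*$, and also at $\rho^*$ if $X$ jumps there. Locally uniform convergence of $\hat v$ gives $\liminf\rho_n\ge\rho^*$. It also gives $\rho_n\ge\rho^*$ eventually if $X$ jumps at $\rho^*$. By Lemma \ref{barrier}, every point of $\mathcal S$ has a neighborhood on which $\hat v=v$ for large $n$. So condition (i) gives $\limsup\rho_n\le\rho^*$. Hence $z_n\to z^*$.

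On $\{\rho^*=T\}$, a.s.\ $T<\zeta$, the process $X$ is continuous at $T$, and $X_T$ is not a kink. We need a neighborhood of $(0,X_T)$ on which $h<\hat v<g$ for large $n$. This is clear if $h<\varphi<g$ at $X_T$, because $v_k\to\varphi$ locally uniformly in $D$ as $t_k\to0$. Suppose $\varphi(X_T)=h(X_T)$, so that we are in class (O). Near $X_T$, for small $t_j$, we have $\lambda_j\ge0$, and $f+L\varphi\ge c$ by (ii). By Lemma \ref{semi}(1), points outside this neighborhood contribute $o(t_k)$ to
\[v_k-\varphi=\delta\sum_{j\le k}Q^{k-j+1}(L\varphi+f+\lambda_j).\]
Hence $v_k>\varphi\ge h$ near $X_T$ for small $t_k$. The case of $g$ is symmetric.

For the last claim let $w^*(z):=\limsup|\hat w(z')|$ as $n\to\infty$ and $z'\to z$. If $t_l\to\kappa$ and $y'\to y$, then $Q^l(y',\cdot)\to P_\kappa(y,\cdot)$ in total variation, by Lemma \ref{semi}. Lemma \ref{quot}(1) and Fatou's lemma give
\[w^*(t,\cdot)\le P_\kappa w^*(t-\kappa,\cdot),\qquad0<\kappa<t.\]
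In particular $w^*=0$ outside $D$. Also $w^*=0$ on $\mathcal S$. Let $(t,y)$ be a point from which the path a.s.\ enters $\mathcal S$ at once. Apply optional sampling at the first multiple of $2^{-i}t$ at which the path is in $\mathcal S$, capped at $t/2$. Since $\mathcal S$ is open, the probability of reaching the cap tends to zero as $i\to\infty$. So $w^*(t,y)=0$. By (i) and the strong Markov property, $z^*$ is a.s.\ such a point on $\{\rho^*<T\wedge\zeta\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{far}]
(1) By Lemma \ref{quot}(2), $\hat w=\partial_t\bar v$ is bounded in $L^b(0,T;\HH)$ for some $b>1$. Hence $\partial_tv$ exists and is the weak limit of $\hat w$. On each step $\hat w$ is constant and $\theta$ has mean $1/2$, so $\theta\hat w\to\frac12\partial_tv$ weakly. This gives pointwise convergence, and Lemma \ref{semi}(2) gives equicontinuity.

(2) For large $n$, $\hat\lambda=0$ on a fixed neighborhood of $(T,x)$. It suffices to show that $\theta(T-u)|\dot P_uw_k(x)|\le Cu^{-3/4}$ for small $u$ with $T-u\in(t_{k-1},t_k]$.

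If $u<4\delta^2$, then $\theta(T-u)=u/\delta$, and Lemma \ref{semi}(4) gives the bound $C/\delta\le Cu^{-1/2}$.

Otherwise let $l:=\lceil\sqrt u/\delta\rceil\ge2$ and $e:=w_k-Q^lw_{k-l}$. The function $e$ is bounded. Near $x$ it is at most a constant times the probability of leaving the neighborhood before $\Gamma_l$, by optional sampling. So $|e|\le Ct_l$ near $x$. Lemma \ref{semi}(3) and (4) give
\[|\dot P_uw_k(x)|\le C/t_l+Ct_l/u+Cu^{-3/4}\le Cu^{-3/4}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
We bound the terms in Lemma \ref{sandwich}. For a small fixed $\eps$, Lemma \ref{layer} bounds the contribution of $\{T-\rho_n<\eps\}$. Choose a grid point $t_j\in[\eps/4,\eps/2]$. For $t\ge\eps$, both $\hat w$ and $Z[\hat w1_{(0,t_j]}]$ are uniformly bounded, by Lemmas \ref{quot}(2) and \ref{semi}(2). The remaining term $Z[\hat w1_{(t_j,T]}]$ is at most $C\log n$. To see this, use Lemma \ref{semi}(4) for time lags above $\delta$ and \eqref{parts} for smaller lags. This proves the first claim.

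Now let $(T,x)\in\mathcal C$. Lemma \ref{far} bounds $Z_n(T,x)$. For large $n$, $\rho_n$ is at least the exit time from a fixed neighborhood of $(T,x)$. So $\rho_n^{-1/a}$ is dominated by a fixed random variable, which is integrable by Lemma \ref{semi}(1) and $a>1$. The function $\hat w1_{(t_j,T]}$ has bounded energy. Lemma \ref{stop} with $\bar\pi=Cs^{-1/a}$ therefore shows that
\begin{equation}\label{UI}
Y_n(z_n)1_{\{T-\rho_n\ge\eps\}}\ \text{ is uniformly integrable for each }\eps>0.
\end{equation}
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{far}, $\mathcal Z(T,x)$ exists and $Z_n(T,x)\to\mathcal Z(T,x)$. By Lemma \ref{exit},
\[\lim_{\eps\downarrow0}\limsup_n\p^x(0<T-\rho_n<\eps)=0.\]
With Lemma \ref{layer} and \eqref{UI}, this makes $Y_n(z_n)$ uniformly integrable. It vanishes eventually on $\{\rho^*=T\}$, and $\hat w(z_n)\to0$ on $\{\rho^*<T\}$. By Lemma \ref{sandwich}, it remains to show that $Z_n(z_n)\to\mathcal Z(z^*)$ in probability on $\{T-\rho^*>2\eps\}$, for each $\eps>0$.

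Choose $t_j$ as in the preceding proof. Let $\kappa<\eps/2$, $\eta>0$ and $\phi:=[\hat w]_\eta1_{(t_j,T]}$. For $t>\eps$,
\[(Z_n-Z_n^\kappa)(t,\cdot)=\Big(Z[\phi](t,\cdot)-P_\kappa Z[\phi](t-\kappa,\cdot)\Big)+\int_{t-\kappa}^t\theta(s)\dot P_{t-s}\big(\hat w-[\hat w]_\eta\big)(s,\cdot)\diff s.\]
By Lemma \ref{quot}(3), the energy of $\phi$ is at most $C_\eps\eta$. Apply Lemma \ref{stop} at the stopping times $\rho_n$ and $\rho_n+\kappa$. On $\{T-\rho_n>\eps\}$, the first term evaluated at $z_n$ then has $L^1(\p^x)$ norm at most $C_\eps\sqrt\eta$, uniformly in $n$ and $\kappa$.

By Lemma \ref{exit}, a.s.\ $\hat w-[\hat w]_\eta$ vanishes on a neighborhood of $z^*$ for large $n$. By Lemma \ref{semi}(3), the second term at $z_n$ is then at most a random constant times $\kappa^{1/4}$, for small $\kappa$ and large $n$. Since $\eta$ is arbitrary, for every $\eta'>0$,
\[\lim_{\kappa\downarrow0}\limsup_n\p^x\big(|Z_n-Z_n^\kappa|(z_n)>\eta',\ T-\rho^*>2\eps\big)=0.\]
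For fixed $\kappa$, $Z_n^\kappa(z_n)\to\mathcal Z^\kappa(z^*)$ a.s.\ on this event, by Lemmas \ref{exit} and \ref{far}. Hence $\mathcal Z^\kappa(z^*)$ is Cauchy in probability, and $Z_n(z_n)$ converges to its limit. The limit is the same for $z_n^+$ and $z_n^-$, so the two bounds in Lemma \ref{sandwich} give \eqref{expansion}.
\end{proof}

The following criterion is used to verify strictness for both the swap and the put.

\begin{lemma}\label{criterion}
Suppose that, for each obstacle, the contact set at time $t\in(0,T)$ is the intersection of $D$ with a half-line of fixed orientation and endpoint $b(t)\in[-\infty,\infty]$. Suppose also that, in the interior of each contact set, $F(t,\cdot):=f+Lv(t,\cdot)$ is monotone and has at most one zero. Then condition (i) holds.
\end{lemma}

\begin{proof}
By symmetry, consider the obstacle $h$ with contact set $\{y\le b(t)\}$. Let $\chi\ge0$ be a test function supported in its interior. For $s$ near $t$ we have $\lambda(s,\cdot)\ge0$ on the support of $\chi$. So \eqref{mult} gives, for $t'<t$ close to $t$,
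\[0\ge\int\big(v(t,y)-v(t',y)\big)\chi(y)\diff y\ge\int_{t'}^t\int\big(v(s,y)L^*\chi(y)+f(y)\chi(y)\big)\diff y\diff s.\]
Hence $F(t,\cdot)\le0$ a.e.\ in the interior. By the hypothesis, it is then locally bounded above by a negative constant. Lemma \ref{barrier} and the continuity of $v$ show that, for $y<b(t)$, the set $\mathcal S$ contains a rectangle $(t,t+\eta)\times(y-\eta,y+\eta)$. The contact set is closed, so $b$ is right-continuous and has countably many discontinuities. If $b$ is continuous at $t$, then $(t,y)$ itself lies in $\mathcal S$.

For rational $0<s_1<s_2<T$, the variable $\inf_{s_1\le s\le s_2}(X_s-b(T-s))$ is the sum of $X_{s_1}$ and an independent variable. It is therefore a.s.\ nonzero. So, if the path makes contact at $\rho^*<T\wedge\zeta$, there are times $s\ge\rho^*$ arbitrarily close to $\rho^*$ with $X_s<b(T-s)$. If $X$ is continuous at such an $s$, the path is in $\mathcal S$ just before $s$. If $X$ jumps at $s$, then a.s.\ $b$ is continuous at $T-s$, and the path is in $\mathcal S$ at time $s$.
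\end{proof}

\begin{proof}[Proof of Theorem \ref{swap}]
(1) Condition (ii) is vacuous because $h<\varphi<g$. The contact sets are half-lines by Proposition \ref{exist}. In the seller's region,
\[F(t,y)=(\tilde\alpha-\gamma_s)\tail(y)-\tilde p-r\gamma_s+\int v(t,y+z)\,\Pi({\rm d}z).\]
This is nonincreasing in $y$. It can vanish only where $\tail(y)>0$, and there it is strictly decreasing.

If $r\gamma_b\ge\tilde p$, then $f+Lh\ge0$. A buyer who never stops then obtains more than $h$, so her region is empty. If $r\gamma_b<\tilde p$, then in her region
\[F(t,y)=r\gamma_b-\tilde p+(\tilde\alpha-\gamma_s)\tail(y)+\int_0^{b(t)}\tail(y-z)\,|{\rm d}_zv(t,z)|.\]
The sum of the last two terms is nonincreasing, and strictly decreasing where it is positive. So Lemma \ref{criterion} applies and the game is strict.

The function $V_0(\cdot,x)$ is bounded, and it is smooth on $(0,\infty)$ by Lemma \ref{semi}(2). Taylor's formula gives $\E V_0(\Gamma_n,x)=V_0(T,x)+\frac{T^2}{2n}\partial_T^2V_0(T,x)+o(1/n)$. Proposition \ref{decomp} and Theorem \ref{main} complete the proof.

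(2) Fix $z\in\R$, and use the premium $p^*+z\delta$ in the randomized game only. This adds the constant $-(1-q)z\delta$ to $f$. Add the same constant to the integrand of $\Delta$. Then \eqref{identity} remains valid, and the bounds in Lemma \ref{sandwich} acquire the terms $-(1-q)z\,\E^x\int_0^{\rho_n^\pm}e^{-rs}\diff s$. The other lemmas are unaffected by a constant perturbation of $f$ that tends to zero. The vanilla leg is linear in the premium, so
\[V_n(p^*+z\delta)=\delta(\Lambda_V-z\mathcal A)+o(\delta).\]
Here $\mathcal A>0$ because $\rho^*>0$. The function $V_n$ is continuous and nonincreasing in the premium. Taking $z$ on either side of $\Lambda_V/\mathcal A$ locates all its zeros.
\end{proof}

\begin{proof}[Proof of Corollary \ref{put}]
The function $u(t,y):=v(t,y)-K+e^y$ is nonnegative and convex in $e^y$, and it tends to zero as $y\to-\infty$. So it is nondecreasing in $y$, and strictly increasing where it is positive. The contact set is therefore a half-line, and in its interior
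\[F(t,y)=-rK+\varrho e^y+\int u(t,y+z)\,\Pi({\rm d}z).\]
The function $F+rK$ is nondecreasing, and strictly increasing where it is positive. Lemma \ref{criterion} gives (i).

The formula also holds for $t=0$ and $y<\log K$. Hence a.s.\ $F(0,X_T)\ne0$ on $\{X_T<\log K\}$. If $F(0,X_T)<0$, Lemma \ref{barrier} with $t_0=0$ shows that $\rho^*<T$. This gives (ii), and Theorem \ref{main} applies.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AD} F. Aurzada and S. Dereich. Small deviations of general L\'evy processes. \emph{Ann. Probab.} 37, 2009.
\bibitem{Bai} C. Baiocchi. Discretization of evolution variational inequalities. In \emph{Partial Differential Equations and the Calculus of Variations I}. Birkh\"auser, 1989.
\bibitem{Ber} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem{BG} L. Boccardo and T. Gallou\"et. Non-linear elliptic and parabolic equations involving measure data. \emph{J. Funct. Anal.} 87, 1989.
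\bibitem{BSW} B. B\"ottcher, R. Schilling and J. Wang. \emph{L\'evy Matters III}. Springer, 2013.
\bibitem{BET} B. Bouchard, N. El Karoui and N. Touzi. Maturity randomization for stochastic control problems. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{Carr} P. Carr. Randomization and the American put. \emph{Rev. Financ. Stud.} 11, 1998.
\bibitem{CL} M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. \emph{Amer. J. Math.} 93, 1971.
\bibitem{ELY} M. Egami, T. Leung and K. Yamazaki. Default swap games driven by spectrally negative L\'evy processes. \emph{Stochastic Process. Appl.} 123, 2013. arXiv:1105.0238.
\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.
\bibitem{KvS} F. Kleinert and K. van Schaik. A variation of the Canadisation algorithm for the pricing of American options driven by L\'evy processes. \emph{Stochastic Process. Appl.} 125, 2015.
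\bibitem{Kyp} A. E. Kyprianou. \emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer, 2006.
\bibitem{KP} A. E. Kyprianou and M. R. Pistorius. Perpetual options and Canadization through fluctuation theory. \emph{Ann. Appl. Probab.} 13, 2003.
\bibitem{Lam} D. Lamberton. On the binomial approximation of the American put. \emph{Appl. Math. Optim.} 82, 2020. arXiv:1802.05614.
\bibitem{LY} T. Leung and K. Yamazaki. American step-up and step-down default swaps under L\'evy models. \emph{Quant. Finance} 13, 2013. arXiv:1012.3234.
\bibitem{Lev} S. Levendorski\u{\i}. Convergence of price and sensitivities in Carr's randomization approximation globally and near barrier. \emph{SIAM J. Financial Math.} 2, 2011.
\bibitem{NSV} R. H. Nochetto, G. Savar\'e and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. \emph{Comm. Pure Appl. Math.} 53, 2000.
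\bibitem{Osh} Y. Oshima. \emph{Semi-Dirichlet Forms and Markov Processes}. De Gruyter, 2013.
\bibitem{Pie} M. Pierre. Parabolic capacity and Sobolev spaces. \emph{SIAM J. Math. Anal.} 14, 1983.
\bibitem{Rul} J. Rulla. Error analysis for implicit approximations to solutions to Cauchy problems. \emph{SIAM J. Numer. Anal.} 33, 1996.
\end{thebibliography}
\end{document}
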